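# Generic well-posedness without separability: every Banach space is almost Asplund

Claude

*Autonomous unpublished manuscript*

**0. Introduction.** This paper concerns minimization problems that depend on a parameter $p$ in a real Banach space $E$:

$$\text{minimize}\quad \varphi(x)+g(x)-\langle f(x),p\rangle,\qquad x\in X. \tag{0.1}$$

Here $X$ is a complete metric space, $\varphi$ is a fixed proper lower semicontinuous functional bounded from below, and $g\colon X\to\mathbf R$, $f\colon X\to E^*$ are bounded and continuous. The value of (0.1) is concave in $p$. This leads to the convex functionals

$$F\colon U\to\mathbf R\qquad (U\subset E \text{ open and convex}), \tag{0.2}$$

for which Fréchet differentiability at $p$ is the dual form of well-posedness. We ask whether most data give a well posed problem for most values of the parameter, "most" being understood in the sense of Baire category.

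For prescribed data the answer depends on the geometry of the space. Only in Asplund spaces is every continuous convex functional Fréchet differentiable at most points [1], [13], and Stegall's variational principle [15] requires the Radon–Nikodým property. De Blasi and Myjak ([2], Theorem 2.3) showed that geometry can be dispensed with when the data are typical too. For most continuous maps $f$ into a bounded convex body, the problem of minimizing $\|f(x)-p\|$ is well posed for most $p$ in a given *separable* closed set that misses the interior of the body. Separability enters through the Kuratowski–Ulam theorem, and their statement is false without it (Remark 2.2).

We prove that for (0.1) and (0.2) no assumption on $E$ is needed. The main result is Theorem 3.1: **on every Banach space, all equivalent norms outside a $\sigma$-porous set are Fréchet differentiable on a dense $G_\delta$-set.** The same holds for continuous sublinear functionals, and for bounded convex functionals on a bounded open convex set. Theorem 2.1 is the non-convex counterpart: outside a $\sigma$-porous set of pairs $(g,f)$, problem (0.1) is well posed for most $p$ in a given closed convex set of positive diameter, separable or not. The same method shows that every norm is a uniform limit, on bounded sets, of norms with Lindenstrauss' property $\beta$ (Theorem 4.1).

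The closest earlier work is that of Georgiev, Granero, Jiménez Sevilla and Moreno [7], which continues [6]. They call a space *almost Asplund* if most sublinear functionals on it are Fréchet differentiable on a dense $G_\delta$-set. They prove this property when the dual has the weak\* Mazur intersection property, and obtain the conclusion for most norms on $\ell_1(\Gamma)$ and $\ell_\infty(\Gamma)$. To our knowledge it was not known whether every Banach space is almost Asplund. Partington [12] proved that every Banach space has a $(3+\varepsilon)$-equivalent norm with property $\beta$, and obtained $1+\varepsilon$ for superreflexive spaces; see also Moreno [11]. Related results on typical data and parameters are in [14] and [16].

Perturbation by a small bump is taken from [2] and [10], and the use of porosity from [4]. Transfinite systems of vectors and functionals are a familiar tool in renorming theory, and Partington's theorem is the nearest precedent for Lemma 1.4. That lemma needs only a triangular system, which always exists, where one would expect to need a large biorthogonal system, which may not.

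Section 1 contains the notation and the lemmas. Problem (0.1) is treated in Section 2 and the functionals (0.2) in Section 3. Section 4 deals with renorming and with farthest points.

**1. Notations and lemmas.** Throughout, $E\ne\{0\}$ is a real Banach space. We write:

| | |
|---|---|
| $E^*$ | for the dual of $E$, |
| $S(x,r)$ | for the open ball with center $x$ and radius $r$ in a metric space, |
| $\operatorname{diam}A$ | for the diameter of $A$, |
| $\operatorname{dist}(p,A)$ | for the distance from $p$ to $A$, |
| $\operatorname{dens}A$ | for the least cardinality of a dense subset of $A$. |

DEFINITION 1.1. A subset $Z$ of a metric space is *porous* if there are $\alpha,r_0>0$ such that, for all $z\in Z$ and $0<r\le r_0$, the ball $S(z,r)$ contains a ball of radius $\alpha r$ disjoint from $Z$. A countable union of porous sets is *$\sigma$-porous*.

A $\sigma$-porous set is of the first category.

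Let $X$ be a complete metric space. Let $J\colon X\to\mathbf R\cup\{+\infty\}$ be lower semicontinuous, bounded from below and proper (not identically $+\infty$). The problem of minimizing $J$ is *well posed* if it has a solution to which all minimizing sequences converge. Put

$$\Omega_J(\sigma)=\{x\in X\mid J(x)\le\inf J+\sigma\},\qquad \omega(J)=\inf_{\sigma>0}\operatorname{diam}\Omega_J(\sigma).$$

LEMMA 1.1 (Furi and Vignoli [5]). *The problem of minimizing $J$ is well posed if and only if $\omega(J)=0$.*

If $J-\varepsilon\le J'\le J+\varepsilon$, then $\Omega_{J'}(\sigma)\subset\Omega_J(\sigma+2\varepsilon)$. Hence an inequality $\omega(J)<a$ persists under uniformly small changes of $J$.

Let $F$ be a bounded convex functional on an open convex set $U\subset E$. For $p\in U$ put

$$\theta_F(p)=\inf_{r}\ \sup_{\|y\|\le r}\frac{F(p+y)+F(p-y)-2F(p)}{r},$$

where $0<r<\operatorname{dist}(p,E\setminus U)$. The next lemma is standard (see [13], Section 1).

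LEMMA 1.2. *$F$ is Fréchet differentiable at $p$ if and only if $\theta_F(p)=0$. For each $a>0$ the set $\{p\in U\mid\theta_F(p)<a\}$ is open.*

DEFINITION 1.2. Let $n\ge1$. Suppose that a non-empty set $Q\subset E$ carries a well-ordering $\prec$ and functionals $h_q\in E^*$, $q\in Q$, such that

$$\|q\|\le n,\qquad \|h_q\|\le n,\qquad h_q(q)=1,\qquad h_q(r)\le0\quad\text{for } r\prec q .$$

Then $Q$ is called *$n$-triangular*. It is *strictly $n$-triangular* if $h_q(r)=0$ whenever $r\prec q$.

Both properties pass to non-empty subsets. If $Q$ is strictly $n$-triangular, we put $Q^\pm=Q\cup(-Q)$, insert $-q$ immediately after $q$, and set $h_{-q}=-h_q$. Then $Q^\pm$ is $n$-triangular.

LEMMA 1.3. *Every convex set $D\subset E$ of positive diameter has a dense subset that is a countable union of strictly triangular sets (with various constants $n$).*

Proof. If $D$ is separable, take a dense sequence of non-zero points of $D$ and use singletons.

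Suppose that $\kappa=\operatorname{dens}D$ is uncountable. Let $\{U_\alpha\}_{\alpha<\kappa}$ be a base of $D$ consisting of non-empty relatively open sets. We choose points $q_\alpha\in U_\alpha$ by recursion. The closed linear span $Y_\alpha$ of $\{q_\beta\mid\beta<\alpha\}$ has density less than $\kappa$, so it does not contain $D$. It does not contain $U_\alpha$ either: by convexity, for $u\in U_\alpha$ and $d\in D$ we have $u+t(d-u)\in U_\alpha$ for small $t>0$, so $U_\alpha$ and $D$ have the same span. Take $q_\alpha\in U_\alpha\setminus Y_\alpha$.

The points $q_\alpha$ are dense in $D$. They form the union of the sets

$$Q_n=\{q_\alpha\mid \|q_\alpha\|\le n,\ \operatorname{dist}(q_\alpha,Y_\alpha)\ge1/n\},\qquad n=1,2,\dots$$

By the Hahn–Banach theorem each non-empty $Q_n$ is strictly $n$-triangular. ∎

The following lemma replaces the Kuratowski–Ulam theorem. It treats all points of a triangular set at once, with a common estimate.

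LEMMA 1.4. *Let $F$ be a real convex functional on a convex set $U\subset E$, and let $Q\subset U$ be $n$-triangular. Let $\delta>0$ and $c\ge0$. For each $q\in Q$ let $\ell_q$ be a continuous affine function on $E$ with*

$$\ell_q\le F\ \text{ on } U,\qquad \ell_q(q)\ge F(q)-\delta,$$

*and put $m_q=\ell_q+2\delta h_q$. Define $T\subset Q$ by recursion along $\prec$:*

$$q\in T\quad\Longleftrightarrow\quad m_s(q)\le F(q)-c\ \text{ for all } s\in T \text{ with } s\prec q. \tag{1.1}$$

*Then the following hold.*

(a) *If $s\in T$, then $m_s(s)\ge F(s)+\delta$, and $m_r(s)\le F(s)$ for all $r\in T\setminus\{s\}$.*

(b) *If $q\in Q$, then $\sup_{s\in T}m_s(q)>F(q)-c$.*

(c) *For every $q\in Q$ and $0<t\le1$ there is $s\in T$ such that the point $p=(1-t)q+ts$ satisfies*

$$m_s(p)\ \ge\ \max\Big\{F(p)-c,\ \sup_{r\in T\setminus\{s\}}m_r(p)\Big\}+\frac{t\delta}{2}.$$

(d) *Suppose that $F$ is a norm, $c=0$, $Q=Q_0^\pm$ with $Q_0$ strictly triangular, and the $\ell_q$ are linear with $\ell_{-q}=-\ell_q$. Then $T=-T$.*

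Proof. The suprema are bounded above, since $m_s(p)\le F(p)+2\delta n\|p\|$ on $U$.

(a) We have $m_s(s)=\ell_s(s)+2\delta\ge F(s)+\delta$. If $r\prec s$, then $m_r(s)\le F(s)$ by (1.1). If $s\prec r$, then $h_r(s)\le0$, and so $m_r(s)\le\ell_r(s)\le F(s)$.

(b) This follows from (a) when $q\in T$, and from (1.1) when $q\notin T$.

(c) Choose $s\in T$ with $m_s(q)\ge\sup_{r\in T}m_r(q)-t\delta/2$. The function

$$H=\max\Big\{F-c,\ \sup_{r\in T\setminus\{s\}}m_r\Big\}-m_s$$

is convex on $U$. By (b) we have $H(q)\le t\delta/2$, and by (a) we have $H(s)\le-\delta$. Therefore

$$H(p)\le(1-t)\,t\delta/2-t\delta\le-t\delta/2 .$$

(d) Let $q\in Q_0$, and assume inductively that $T_q=\{s\in T\mid s\prec q\}$ is symmetric. Since $m_{-s}(-q)=m_s(q)$, the elements of $T_q$ impose the same condition (1.1) on $q$ and on $-q$. If $q\in T$, there is one further condition on $-q$, namely $m_q(-q)\le F(-q)$. It holds because $m_q(-q)=-m_q(q)<0$. Thus $q\in T$ if and only if $-q\in T$. ∎

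**2. Non-convex minimization problems depending on a parameter.** Fix a complete metric space $X$ and a proper lower semicontinuous functional $\varphi\colon X\to\mathbf R\cup\{+\infty\}$ that is bounded from below. Let $\mathscr A$ be the Banach space of bounded continuous maps $u=(g,f)\colon X\to\mathbf R\times E^*$, with

$$\|u\|=\sup_{x\in X}\big(|g(x)|+\|f(x)\|\big).$$

For $u\in\mathscr A$ and $p\in E$, let $[u,p]$ be the problem of minimizing

$$J_{u,p}(x)=\varphi(x)+g(x)-\langle f(x),p\rangle .$$

THEOREM 2.1. *Let $E$ be any Banach space and $D\subset E$ a closed convex set of positive diameter. There is a $\sigma$-porous set $\mathscr Z\subset\mathscr A$ such that, for every $u\in\mathscr A\setminus\mathscr Z$, the points $p\in D$ for which $[u,p]$ is well posed form a dense $G_\delta$ subset of $D$.*

Proof. Let $\mathscr Q$ be a countable family of triangular subsets of $D$ with dense union (Lemma 1.3). Take $Q\in\mathscr Q$, with constant $n$, and a positive integer $k$. Let $\mathscr A(Q,k)$ be the set of all $u$ with the following property:

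$$\text{for each } q\in Q \text{ there is } p\in D \text{ with } \|p-q\|\le 2n/k \text{ and } \omega(J_{u,p})\le1/k .$$

Suppose that $u$ belongs to all the sets $\mathscr A(Q,k)$. Each set $W_j=\{p\in D\mid\omega(J_{u,p})<1/j\}$ is open in $D$. Letting $k\to\infty$, we see that its closure contains every $Q\in\mathscr Q$, so it is dense. By Baire's theorem $\bigcap_jW_j$ is a dense $G_\delta$ subset of $D$, and by Lemma 1.1 it is the set where $[u,p]$ is well posed. It therefore suffices to prove that the complement of each $\mathscr A(Q,k)$ is porous.

Fix $u=(g,f)\in\mathscr A$ and $\delta>0$. Put

$$L_x(p)=-J_{u,p}(x),\qquad F(p)=\sup_{x\in X}L_x(p).$$

Then $F$ is real valued and convex on $E$. For each $q\in Q$ choose $x_q\in X$ with $L_{x_q}(q)\ge F(q)-\delta$. Apply Lemma 1.4 with $\ell_q=L_{x_q}$ and $c=(2n^2+3)\delta$, and let $T$ and $m_s$ be as there.

*The functionals $f(x_s)$, $s\in T$, are separated.* Let $r\prec s$ be elements of $T$. By (1.1),

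$$\ell_r(s)\le F(s)-c+2\delta n^2=F(s)-3\delta .$$

Hence $(\ell_s-\ell_r)(s)\ge2\delta$. On the other hand, $(\ell_s-\ell_r)(r)\le F(r)-(F(r)-\delta)=\delta$. Subtracting, we get $\langle f(x_s)-f(x_r),s-r\rangle\ge\delta$, and so

$$\|f(x_s)-f(x_r)\|\ge\frac{\delta}{2n}. \tag{2.1}$$

*Construction of the perturbation.* The maps $f,g$ are continuous, $\varphi$ is lower semicontinuous, and $\varphi(x_s)$ is finite. So each $x_s$, $s\in T$, has an open neighbourhood $V_s$ of diameter at most $1/k$ such that, for $x\in V_s$ and $\|p\|\le n$,

$$\|f(x)-f(x_s)\|<\frac{\delta}{6n},\qquad L_x(p)\le\ell_s(p)+\frac{\delta}{4k}. \tag{2.2}$$

By (2.1), the sets $f(V_s)$ lie at mutual distances at least $\delta/(6n)$. Thus every point of $X$ has a neighbourhood meeting at most one $V_s$. Choose continuous functions $b_s\colon X\to[0,1]$ with $b_s(x_s)=1$ and $b_s=0$ off $V_s$. Define $\hat u=(\hat g,\hat f)$ by

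$$\hat g=g+c\Big(1-\sum_{s\in T}b_s\Big),\qquad \hat f=f+2\delta\sum_{s\in T}b_s\,h_s .$$

Then $\hat u\in\mathscr A$ and $\|\hat u-u\|\le(2n^2+2n+3)\delta$.

Write $\hat L_x(p)=-J_{\hat u,p}(x)$. We have $\hat L_{x_s}=m_s$ for $s\in T$. If $x$ lies in no $V_r$, then $\hat L_x=L_x-c\le F-c$. If $x\in V_r$ and $\varphi(x)$ is finite, then $\hat L_x$ is a convex combination of $L_x-c$ and $L_x+2\delta h_r$. Hence, by (2.2),

$$\hat L_x(p)\le\max\Big\{F(p)-c,\ m_r(p)+\frac{\delta}{4k}\Big\}\qquad(x\in V_r,\ \|p\|\le n).$$

*A ball about $\hat u$ lies in $\mathscr A(Q,k)$.* Given $q\in Q$, take $s$ and $p$ from Lemma 1.4(c) with $t=1/k$. Then $\|p\|\le n$ and $\|p-q\|\le2n/k$, and $p\in D$ by convexity. The estimates for $\hat L_x$ give

$$J_{\hat u,p}(x)\ge J_{\hat u,p}(x_s)+\frac{\delta}{4k}\qquad\text{for all } x\notin V_s .$$

Let $\|v-\hat u\|<\delta/(16nk)$. Then $J_{v,p}$ differs from $J_{\hat u,p}$ by at most $\delta/(16k)$, so

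$$J_{v,p}(x)\ge J_{v,p}(x_s)+\frac{\delta}{8k}\qquad\text{for all } x\notin V_s .$$

It follows that $\Omega_{J_{v,p}}(\delta/(16k))\subset V_s$, whence $\omega(J_{v,p})\le1/k$. The radius $\delta/(16nk)$ does not depend on $q$. Therefore

$$S\big(\hat u,\delta/(16nk)\big)\subset\mathscr A(Q,k)\cap S\big(u,(2n^2+2n+4)\delta\big).$$

Since $u$ and $\delta$ were arbitrary, the complement of $\mathscr A(Q,k)$ is porous. ∎

Remark 2.1. Convexity of $D$ cannot be omitted, even in Hilbert space. Let $\mathfrak c$ be the cardinality of the continuum, $E=\ell_2(\mathfrak c)$, $X=\{x_1,x_2\}$ and $\varphi=0$. List the closed affine hyperplanes of $E$ as $H_\gamma$, $\gamma<\mathfrak c$. Choose $p_\gamma\in H_\gamma$ by recursion, as follows. Take any point of $H_\gamma$, and add a unit coordinate vector whose index lies outside the supports of that point, of the normal to $H_\gamma$, and of all earlier $p_\beta$.

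The set $D=\{p_\gamma\mid\gamma<\mathfrak c\}$ is $1$-separated, so it is closed and has no proper dense subset. Whenever $f(x_1)\ne f(x_2)$, the parameters for which both $x_1$ and $x_2$ solve $[u,p]$ form a hyperplane, and this hyperplane meets $D$.

Remark 2.2. The best approximation problem of [2] is not affine in $p$, and for it separability is needed. Let $E=c_0(\omega_1)$, let $X$ be separable with at least two points, and let $f$ be any continuous map of $X$ into the unit ball. Some coordinate $\gamma$ vanishes on $f(X)$. If $\|p-4e_\gamma\|<1$, then $\|f(x)-p\|=|p_\gamma|$ for all $x\in X$. Thus every $f$ gives an ill posed problem on a whole ball of parameters.

**3. Differentiability of convex functionals and of norms.** We consider three spaces:

- $\mathscr K(U)$, the bounded convex functionals on a non-empty bounded open convex set $U\subset E$;
- $\mathscr S$, the continuous sublinear functionals on $E$;
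- $\mathscr N$, the equivalent norms on $E$.

For $\mathscr S$ and $\mathscr N$ we let $U$ be the open unit ball. In all three cases the distance is $\sup_U|F-G|$. The first two spaces are complete, and $\mathscr N$ is open in the complete space of continuous seminorms. So all three are Baire spaces.

THEOREM 3.1. *Let $E$ be any Banach space, and let $\mathscr F$ be one of $\mathscr K(U)$, $\mathscr S$, $\mathscr N$. There is a $\sigma$-porous set $\mathscr Z\subset\mathscr F$ such that every $F\in\mathscr F\setminus\mathscr Z$ is Fréchet differentiable on a dense $G_\delta$ subset of its domain. In particular, every Banach space is almost Asplund.*

Proof. By homogeneity it is enough, in all three cases, to work on $U$. Apply Lemma 1.3 to $U$, and split the resulting sets according to the distance of their points from $E\setminus U$. We obtain a countable family $\mathscr Q$ of strictly triangular sets with union dense in $U$, such that each $Q\in\mathscr Q$ admits $\eta>0$ with

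$$S(q,3\eta)\subset U\qquad\text{for all } q\in Q. \tag{3.1}$$

When $\mathscr F=\mathscr N$, replace each $Q$ by $Q^\pm$. Since $U$ is convex, (3.1) also holds for all points of the convex hull of $Q$.

Take $Q\in\mathscr Q$, with constants $n$ and $\eta$, and positive integers $k,M$. Let $\mathscr Z(Q,k,M)$ be the set of all $F\in\mathscr F$ with $\sup_U|F|<M$ for which the following statement fails:

$$\text{for each } q\in Q \text{ there is } p\in U \text{ with } \|p-q\|\le2n/k \text{ and } \theta_F(p)\le1/k. \tag{3.2}$$

If $F$ lies in none of these countably many sets, then each open set $\{p\in U\mid\theta_F(p)<1/j\}$ is dense in $U$. The conclusion then follows from Lemma 1.2 and Baire's theorem. It remains to show that $\mathscr Z(Q,k,M)$ is porous.

Let $F\in\mathscr Z(Q,k,M)$ and $0<\delta\le1$. For $q\in Q$ let $\ell_q$ be a continuous affine minorant of $F$ with $\ell_q(q)=F(q)$. If $\mathscr F$ is $\mathscr S$ or $\mathscr N$, take $\ell_q$ linear. If $\mathscr F=\mathscr N$, also take $\ell_{-q}=-\ell_q$. Apply Lemma 1.4 with $c=0$, and put

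$$\hat F=\max\Big\{F,\ \sup_{s\in T}m_s\Big\}.$$

With $R=\sup_{p\in U}\|p\|$ we have

$$F\le\hat F\le F+2nR\delta\quad\text{on } U. \tag{3.3}$$

The functional $\hat F$ is convex. It is sublinear when $\mathscr F=\mathscr S$, and by Lemma 1.4(d) it is an equivalent norm when $\mathscr F=\mathscr N$. Thus $\hat F\in\mathscr F$.

*Near each $q\in Q$ there is a ball of fixed radius on which $\hat F$ is affine.* If $S(z,2\eta)\subset U$, every subgradient of $F$ at $z$ has norm at most $M/\eta$. Put

$$\Lambda=\frac M\eta+2n,\qquad r=\frac{\delta}{4k\Lambda}.$$

Then $r<\eta$, and all the functions $m_s$ are $\Lambda$-Lipschitz. Given $q\in Q$, take $s$ and $p$ from Lemma 1.4(c) with $t=1/k$. Then $\|p-q\|\le2n/k$ and $S(p,3\eta)\subset U$, so $F$ is $\Lambda$-Lipschitz on $S(p,\eta)$.

At $p$, the function $m_s$ exceeds $F$ and every $m_{s'}$, $s'\in T\setminus\{s\}$, by at least $\delta/(2k)=2\Lambda r$. Consequently

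$$\hat F(p+y)=m_s(p+y)\qquad\text{for } \|y\|\le r .$$

*A ball about $\hat F$ misses $\mathscr Z(Q,k,M)$.* Let $G\in\mathscr F$ satisfy $\sup_U|G-\hat F|<r/(4k)$. At each of the points $p$ just found,

$$G(p+y)+G(p-y)-2G(p)\le r/k\qquad\text{for }\|y\|\le r .$$

Hence $\theta_G(p)\le1/k$, and $G$ satisfies (3.2). By (3.3), the ball with center $\hat F$ and radius $\delta/(16k^2\Lambda)$ therefore lies in

$$S\big(F,(2nR+1)\delta\big)\setminus\mathscr Z(Q,k,M).$$

The constants do not depend on $F$ or $\delta$, so $\mathscr Z(Q,k,M)$ is porous. ∎

A point $\xi$ of a weak\* compact convex set $K\subset E^*$ is *weak\* strongly exposed* by $p\in E$ if the problem of maximizing $\langle\cdot,p\rangle$ on $K$ is well posed in the norm metric, with solution $\xi$.

COROLLARY 3.1. *Let $E$ be any Banach space. Give the non-empty weak\* compact convex subsets of $E^*$ the Hausdorff metric. Every such set $K$, outside a $\sigma$-porous family, has the following two properties. The problem of maximizing $\langle\cdot,p\rangle$ on $K$ is well posed for all $p$ in a dense $G_\delta$ subset of $E$. The set $K$ is the weak\* closed convex hull of its weak\* strongly exposed points.*

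Proof. Assigning to $K$ its support function is an isometry onto $\mathscr S$. By Šmulyan's criterion (see [13], Section 5), the support function is Fréchet differentiable at $p$ exactly when $p$ weak\* strongly exposes a point of $K$. So Theorem 3.1 gives the first property. The set $K$ and the stated hull then have support functions that agree on a dense set. Hence the two sets coincide. ∎

Remark 3.1. If $E$ is not Asplund, the exceptional set in Theorem 3.1 is dense. Such a space has an equivalent norm $N$ that is nowhere Fréchet differentiable ([3], Chapter I, Section 5). Since $\theta_{F+\varepsilon N}\ge\varepsilon\theta_N$, the functional $F+\varepsilon N$ is nowhere Fréchet differentiable for every $F\in\mathscr F$ and $\varepsilon>0$.

Remark 3.2. It is consistent that Corollary 3.1 fails when the roles of $E$ and $E^*$ are exchanged. Under the continuum hypothesis there is a nonseparable Banach space, due to Kunen, in which every uncountable set has a point in the closed convex hull of the others (see [8]). In this space the strongly exposed points of a bounded convex set form a separable set. Otherwise uncountably many of them would be $\varepsilon$-separated for some $\varepsilon>0$, and each could be cut off from the rest by a slice of diameter less than $\varepsilon$. So no bounded convex body there is the closed convex hull of its strongly exposed points.

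**4. Norms with property $\beta$ and farthest point problems.** A norm on $E$ has *property $\beta$* (Lindenstrauss [9]) if there are $\rho\in[0,1)$ and pairs $(x_i,x_i^*)\in E\times E^*$, $i\in I$, such that

$$\|x_i\|=\|x_i^*\|=x_i^*(x_i)=1,\qquad |x_i^*(x_j)|\le\rho\quad(i\ne j),$$

$$\|x\|=\sup_{i\in I}|x_i^*(x)|\qquad(x\in E).$$

THEOREM 4.1. *For every Banach space $(E,\|\cdot\|)$ and every $0<\varepsilon<1$ there is a norm $N$ on $E$ with property $\beta$ such that*

$$(1-\varepsilon)\|x\|\le N(x)\le(1+\varepsilon)\|x\|,\qquad x\in E.$$

Proof. In finite dimension take a polyhedral norm close to $\|\cdot\|$. From each pair of opposite facets of its ball, use a relative interior point of one facet and the functional defining that facet.

Let $E$ be infinite-dimensional, and put $\kappa=\operatorname{dens}E$ and $\eta=\varepsilon/3$. Let $\{z_\alpha\}_{\alpha<\kappa}$ be dense in the unit sphere. We choose points $q_\alpha$ by recursion. The closed span $Y_\alpha$ of the earlier points is a proper subspace, so by Riesz's lemma there is a unit vector $y$ with $\operatorname{dist}(y,Y_\alpha)>1/2$. One of the two points $z_\alpha\pm\eta y$ is at distance more than $\eta/2$ from $Y_\alpha$. Call it $q_\alpha$. The set $Q=\{q_\alpha\mid\alpha<\kappa\}$ is strictly $(2/\eta)$-triangular.

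For $q\in Q$ choose $\ell_q\in E^*$ with $\|\ell_q\|=1$ and $\ell_q(q)=\|q\|$, and put $\ell_{-q}=-\ell_q$. Apply Lemma 1.4 to $Q^\pm$, with $F=\|\cdot\|$, $c=0$ and $\delta=\eta^2/4$. Then $\|m_q\|\le1+\eta$ and $T=-T$. So

$$N(x)=\sup_{s\in T}m_s(x)=\sup_{s\in T\cap Q}|m_s(x)|$$

is a seminorm with $N\le(1+\eta)\|\cdot\|$. By Lemma 1.4(b), $N(q_\alpha)>\|q_\alpha\|\ge1-\eta$. Hence

$$N(z_\alpha)\ge1-\eta-\eta(1+\eta)\ge1-\varepsilon .$$

Since the $z_\alpha$ are dense in the sphere, the required inequalities follow.

Let $s\in T\cap Q$. By Lemma 1.4(a), $N(s)=m_s(s)=\|s\|+2\delta$. If $r\in T\cap Q$ and $r\ne s$, the same assertion applied to $r$ and $-r$ gives $|m_r(s)|\le\|s\|$. As $\|s\|\le2$, the pairs $(s/N(s),m_s)$, $s\in T\cap Q$, show that $N$ has property $\beta$ with $\rho=1/(1+\delta)$. ∎

Remark 4.1. If $E$ has property $\beta$, then for every Banach space $Y$ the norm attaining operators are dense among the bounded operators from $Y$ to $E$ [9]. By Theorem 4.1, every Banach space is therefore arbitrarily nearly isometric to a space with this property. Partington [12] proved this for superreflexive spaces.

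Theorem 4.1 also gives a farthest point analogue of the theorem of De Blasi and Myjak, with sets in place of maps and with no separability. Let $\mathscr B$ be the complete metric space of non-empty closed bounded subsets of $E$, with the Hausdorff distance. For $A\in\mathscr B$ and $p\in E$, the *farthest point problem* is that of minimizing $-\|p-a\|$ over $a\in A$. We write $\omega(A,p)$ for the corresponding value of $\omega$.

THEOREM 4.2. *Suppose that the norm of $E$ has property $\beta$; by Theorem 4.1, such norms are dense in $\mathscr N$. Then for every $A\in\mathscr B$ outside a $\sigma$-porous set, the farthest point problem is well posed for all $p$ in a dense $G_\delta$ subset of $E$.*

Proof. Adjoin the pairs $(-x_i,-x_i^*)$ to the given family. We may then assume that $\|x\|=\sup_ix_i^*(x)$ and that $x_i^*(x_j)\le\rho$ for $i\ne j$.

Let $\mathscr B_k$ be the set of all $A$ such that every $q\in E$ is within $1/k$ of a point $p$ with $\omega(A,p)\le1/k$. As in the proof of Theorem 2.1, it suffices to show that the complement of $\mathscr B_k$ is porous.

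Fix $A\in\mathscr B$ and $0<\delta\le1/k$, and put $\gamma=(1-\rho)\delta/2$. For each $i$ choose $a_i\in A$ with $x_i^*(a_i)\le\inf_Ax_i^*+\gamma$, and put $b_i=a_i-\delta x_i$. Let $\hat A$ be the closure of $A\cup\{b_i\mid i\in I\}$. Its Hausdorff distance from $A$ is at most $\delta$.

We have $x_i^*(b_i)\le\inf_Ax_i^*-\rho\delta-\gamma$. On $A$, and at each $b_j$ with $j\ne i$, we have $x_i^*\ge\inf_Ax_i^*-\rho\delta$. Hence

$$x_i^*(a)\ge x_i^*(b_i)+\gamma\qquad\text{for all } a\in\hat A\setminus\{b_i\}. \tag{4.1}$$

Given $q\in E$, choose $i$ with

$$x_i^*(q-b_i)\ge\sup_jx_j^*(q-b_j)-\frac{1-\rho}{2k},$$

and put $p=q+x_i/k$. For $j\ne i$ we obtain

$$x_j^*(p-b_j)\le x_i^*(p-b_i)-\frac{1-\rho}{2k}\le x_i^*(p-b_i)-\gamma .$$

Together with (4.1), applied to each index, this yields

$$\|p-a\|\le\|p-b_i\|-\gamma\qquad\text{for all } a\in\hat A\setminus\{b_i\}. \tag{4.2}$$

Let $A'\in\mathscr B$ be at Hausdorff distance less than $\gamma/4$ from $\hat A$. Suppose that $a'\in A'$ satisfies $\|p-a'\|\ge\sup_{A'}\|p-\cdot\|-\gamma/4$. Take $a\in\hat A$ with $\|a-a'\|<\gamma/4$. Then $\|p-a\|>\|p-b_i\|-3\gamma/4$, so $a=b_i$ by (4.2). Thus $\omega(A',p)\le\gamma/2\le1/k$.

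We have shown that

$$S\big(\hat A,(1-\rho)\delta/8\big)\subset\mathscr B_k\cap S(A,2\delta),$$

so the complement of $\mathscr B_k$ is porous. ∎
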